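\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hth}{\widehat{\theta}_n}
\newcommand{\dd}{\,d}
\newcommand{\law}{\overset{\mathcal{L}}{\longrightarrow}}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1\linewidth}}

\title{A short proof of consistency and asymptotic normality\\
for minimum cumulative power divergence estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum cumulative power divergence estimator fits a parametric
distribution function to the empirical one. Okhrin and Zografos proved that its
estimating equations have a consistent sequence of local maximizing solutions
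and that every consistent sequence of solutions is asymptotically normal. We
deduce both theorems from one deterministic inequality, which bounds the
estimation error by a weighted $L_1$ error of the empirical distribution
function. The only facts needed about the sample are the variance of a binomial
proportion and the central limit theorem for bounded random vectors. The proof
uses no empirical process theory, no random Hessian, no third derivatives and no
fixed-point theorem. A separate elementary argument covers copula estimation
from ranks and shows that the smoothness assumption previously imposed on the
copula can be omitted.
\end{abstract}

\section{Introduction}\label{sec:intro}

An estimator that is defined through the empirical cumulative distribution
function (CDF) depends on a whole random function, and its large-sample theory is
often derived from limit theorems for that function. Much less is required when
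the empirical CDF enters the estimating equations linearly and under an integral
sign. Expectations can then be taken one point at a time, and at a single point
the empirical CDF is a binomial proportion.

Fitting a model by comparing CDFs is the classical minimum distance method of
\citet{wolfowitz1957}, whose distribution theory was developed by
\citet{pollard1980} and \citet{millar1984}, among others. The criterion
considered here comes from the density power divergence of \citet{basu1998},
which \citet{zografos2023} carried over to distribution functions.
\citet{mehrali2021} treat a univariate Kullback--Leibler version, and
\citet{eguchi2025} apply related power losses to copulas.

The present paper gives a short proof of the main results of \citet{okhrin2026}
on this criterion, their Theorems~1 and~2. We split the score into a nonrandom
part, which pushes toward the true parameter with a force proportional to the
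distance from it, and a random part. A single random number $\Delta_n$, with mean
of order $n^{-1/2}$, bounds both the size and the Lipschitz constant of the
random part. Within a fixed ball, the score therefore points strictly inward
except at distance $O(\Delta_n)$ from the center. Neither a root nor a maximizer
over the ball can lie where the score points strictly inward. Existence,
consistency and the rate follow together, and the estimating equations then
express the error as a sample mean plus a negligible remainder.

For copulas estimated from ranks, \citet{okhrin2026} invoke the weak convergence
theorem of \citet{segers2012}, which requires continuous partial derivatives of
the copula. We verify directly the two probabilistic facts that our proof uses,
and they turn out to hold for every copula.

The closest earlier arguments are the Taylor expansion proof of
\citet{okhrin2026} and the general theory of smooth estimating equations, which
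\citet{mehrali2021} apply to their criterion after writing it as a sample mean.
Each of our ingredients is classical. The contribution is to combine them so that
most steps of those arguments become unnecessary.

Section~\ref{sec:criterion} fixes the notation, and the two theorems are stated
in Section~\ref{sec:asymptotic}. Section~\ref{sec:copulas} treats copulas,
compares the proof with earlier ones and identifies the sources of its ideas.
Brief remarks follow in Section~\ref{sec:conclusion}. Appendix~\ref{sec:proofs}
contains the complete proofs.

\section{The criterion and its estimating equations}\label{sec:criterion}

Consider a family $\{F_\theta:\theta\in\Theta\subseteq\R^p\}$ of CDFs on $\R^m$
and independent observations $X_1,\ldots,X_n$ from $F_0=F_{\theta_0}$. Their
empirical CDF is $G_n(x)=n^{-1}\sum_{i=1}^n\ind(X_i\le x)$. Inequalities and
minima $x\wedge y$ of vectors are taken coordinatewise, $\|\cdot\|$ is the
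Euclidean or operator norm, and $\nabla$ always acts on $\theta$. A power $a>0$
and a finite Borel measure $\mu$ on $\D\subseteq\R^m$ are fixed throughout.
Integrals with respect to $\mu$ extend over $\D$.

The cumulative power divergence of $F_\theta$ from $G_n$ is
\[
\int\Bigl\{F_\theta^{1+a}-\Bigl(1+\frac1a\Bigr)F_\theta^aG_n
+\frac1aG_n^{1+a}\Bigr\}\dd\mu .
\]
Minimizing it over $\theta$ amounts to maximizing
\begin{equation}\label{eq:H}
H_n(\theta)=\int h\{x,G_n(x);\theta\}\dd\mu(x),\qquad
h(x,z;\theta)=\Bigl(1+\frac1a\Bigr)F_\theta(x)^az-F_\theta(x)^{1+a}.
\end{equation}
With the weight $w_\theta=F_\theta^{a-1}\nabla F_\theta$, we have
\begin{equation}\label{eq:gradh}
\nabla h(x,z;\theta)=(1+a)\,w_\theta(x)\{z-F_\theta(x)\},
\end{equation}
so that the estimating equations read
\begin{equation}\label{eq:ee}
\nabla H_n(\theta)=(1+a)\int w_\theta\,(G_n-F_\theta)\dd\mu=0.
\end{equation}

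\section{Consistency and asymptotic normality}\label{sec:asymptotic}

Three conditions are needed.

\begin{description}
\item[(A1)] There is an open ball $\Theta^*\subseteq\Theta$ centered at
$\theta_0$ such that, for $\mu$-almost every $x$, the map
$\theta\mapsto F_\theta(x)$ is positive and twice continuously differentiable on
$\Theta^*$.
\item[(A2)] One $\mu$-integrable function of $x$ dominates
$\|\nabla h(x,z;\theta)\|$ and $\|\nabla^2h(x,z;\theta)\|$ for all $z\in[0,1]$
and $\theta\in\Theta^*$.
\item[(A3)] The matrix
$I_a=\int F_0^{a-1}\,\nabla F_{\theta_0}(\nabla F_{\theta_0})^\top\dd\mu$ is
positive definite.
\end{description}

These are contained in conditions (C1)--(C5) of \citet{okhrin2026}: for a small
enough ball, (A1) is part of their (C1) and (C2), (A2) is part of their (C3), and
(A3) is their (C4). Their further assumptions, notably identifiability and the
existence and boundedness of third derivatives, are not used. By dominated
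convergence, (A1) and (A2) allow $\int h\{x,G(x);\theta\}\dd\mu(x)$ to be
differentiated twice under the integral on $\Theta^*$, for any CDF $G$. In
particular, they justify the formula in~\eqref{eq:ee}.

\begin{theorem}[Consistent local solutions]\label{thm:consistency}
Assume \textup{(A1)--(A3)}. There are a closed ball $Q\subset\Theta^*$ of
positive radius centered at $\theta_0$, a constant $\kappa$, and maximizers
$\hth$ of $H_n$ over $Q$ such that
\[
E\|\hth-\theta_0\|\le\kappa/\sqrt n\qquad\text{for all }n\ge1.
\]
In particular, $\hth\to\theta_0$ in probability, and with probability tending to
one $\hth$ is an interior local maximizer of $H_n$ and solves~\eqref{eq:ee}.
\end{theorem}

The proof is given in Appendix~\ref{proof:consistency}. To describe the limit
law, put $K_0(x,y)=F_0(x\wedge y)-F_0(x)F_0(y)$ and
\begin{equation}\label{eq:B}
B_a=\iint K_0(x,y)\,w_{\theta_0}(x)w_{\theta_0}(y)^\top\dd\mu(x)\dd\mu(y).
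\end{equation}

\begin{theorem}[Asymptotic normality]\label{thm:normality}
Assume \textup{(A1)--(A3)}. Let $\hth$ be any estimators that converge in
probability to $\theta_0$ and solve~\eqref{eq:ee} with probability tending to
one. Then
\[
\sqrt n\,(\hth-\theta_0)\law N_p\bigl(0,\,I_a^{-1}B_aI_a^{-1}\bigr).
\]
\end{theorem}

The proof is given in Appendix~\ref{proof:normality}. The matrices $I_a$ and
$B_a$ are those of \citet{okhrin2026}, so the two statements contain their
Theorems~1 and~2. The distribution $F_0$ may have atoms or singular components,
and $B_a$ may be singular.

\section{Copula estimation and related arguments}\label{sec:copulas}

\subsection{Known margins and ranks}

Suppose that the observations have continuous margins and that their copula
$C_0=C_{\theta_0}$ belongs to a parametric family $\{C_\theta\}$. We use the
notation above with $F_\theta=C_\theta$ and with Lebesgue measure on
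$\D=[0,1]^m$. Applying the marginal CDFs to the coordinates of $X_i$ gives
independent vectors $U_i$ with CDF $C_0$; let $C_n^*$ be their empirical CDF. For
known margins, Theorems~\ref{thm:consistency} and~\ref{thm:normality} apply as
they stand with $G_n=C_n^*$.

For unknown margins, $G_n$ is replaced in~\eqref{eq:H} and~\eqref{eq:ee} by
\[
\widehat C_n(u)=\frac1n\sum_{i=1}^n
\ind\{R_{ij}\le(n+1)u_j\text{ for }j=1,\ldots,m\},
\]
where $R_{ij}$ is the rank of $X_{ij}$ among $X_{1j},\ldots,X_{nj}$. Almost
surely there are no ties and $R_{ij}$ is also the rank of $U_{ij}$.

Every copula satisfies $|C_0(u)-C_0(v)|\le\sum_j|u_j-v_j|$. Rademacher's theorem
states that a Lipschitz function on an open subset of $\R^m$ is differentiable
almost everywhere. Let $\dot C_j(u)\in[0,1]$ be the partial derivatives of $C_0$
at its points of differentiability, and zero elsewhere. Define
\begin{equation}\label{eq:phi}
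\phi_i(u)=\ind(U_i\le u)-C_0(u)
-\sum_{j=1}^m\dot C_j(u)\{\ind(U_{ij}\le u_j)-u_j\}
\end{equation}
and $K^{rank}(u,v)=E\{\phi_1(u)\phi_1(v)\}$.

\begin{proposition}[Estimation from ranks]\label{prop:copula}
If the family $\{C_\theta\}$ satisfies \textup{(A1)--(A3)}, then
Theorems~\ref{thm:consistency} and~\ref{thm:normality} hold for the rank-based
criterion, with $K^{rank}$ in place of $K_0$ in~\eqref{eq:B}.
\end{proposition}

The proof is given in Appendix~\ref{proof:copula}. The centered indicators
in~\eqref{eq:phi} have the covariance of the $C_0$-Brownian bridge, so $K^{rank}$
agrees almost everywhere with the kernel in Proposition~3 of \citet{okhrin2026}.
That proposition also assumes that each $\dot C_j$ exists and is continuous on
$\{0<u_j<1\}$. To see the difference, let $\Pi$ be the independence copula, let
$C\ne\Pi$ be any other copula, and take $C_\theta=(1-\theta)\Pi+\theta C$ for
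$0<\theta<1$. This family is linear in $\theta$ and
$|\nabla C_\theta|\le C_\theta/\min(\theta,1-\theta)$. Hence (A1)--(A3) hold for
every $a>0$, however irregular $C$ may be.

It is known that integration reduces the smoothness required of a copula.
\citet{bucher2014} obtain $L_p$ limits for the empirical copula process when the
partial derivatives are continuous almost everywhere. \citet{vaartwellner2007}
and \citet{radulovic2017} allow arbitrary copulas when the process is indexed by
smooth functions. Here the copula is arbitrary and the weight $w_{\theta_0}$ is
only integrable. Our pointwise expansion adapts the argument of
\citet{ghosh1971} for sample quantiles.

\subsection{Relationship with Okhrin and Zografos and with general theory}

Following the likelihood argument in \citet{lehmann1998}, \citet{okhrin2026}
expand $H_n$ to third order and bound the three terms on each small sphere. They
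use local concavity to select a root that does not depend on the radius. For
normality they expand again, invert a random matrix, and apply Donsker's theorem
for lower orthants.

A second route starts from the observation that $H_n$ is a sample mean, as in
\citet{mehrali2021}, and appeals to a general theorem such as
\citet[Theorems~5.41 and~5.42]{vaart1998}. The work is then done inside that
theorem. General results obtain a consistent root from the inverse function
theorem \citep{foutz1977}, from a fixed-point theorem
\citep{yuan1998,jacod2018,kuchibhotla2018}, or from a uniform law of large
numbers and an argmax theorem \citep{newey1994}. In their smooth versions they
also control the random Hessian on a neighborhood of $\theta_0$.
Table~\ref{tab:comparison} shows what replaces each step here.

\begin{table}[tbp]\centering\small
\caption{Ingredients of three proofs of Theorems~\ref{thm:consistency}
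and~\ref{thm:normality}.}\label{tab:comparison}
\begin{tabular}{@{}L{0.15}L{0.26}L{0.26}L{0.23}@{}}\toprule
 & Okhrin--Zografos & General smooth theory & Present proof\\\midrule
Random error & Multivariate Glivenko--Cantelli theorem
 & Locally uniform laws of large numbers & Binomial variance\\\addlinespace
Consistent root & Cubic expansion on spheres, then selection of a root
 & Inverse function, fixed-point or argmax theorem
 & Implication~\eqref{eq:key} on one fixed ball\\\addlinespace
Linearization & Random Hessian and third derivatives
 & Random Hessian on a neighborhood
 & Implication~\eqref{eq:key} and one nonrandom derivative\\\addlinespace
Gaussian limit & Donsker's theorem & Central limit theorem
 & Central limit theorem\\\bottomrule
\end{tabular}
\end{table}

The devices we use have the following sources. Bounding a parameter error by a
norm of $G_n-F_0$ is the basic idea of minimum distance theory
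\citep{wolfowitz1957,pollard1980,millar1984}. The sign of the radial component of
the score was used to locate roots by \citet{aitchison1958}. Error bounds of the
type~\eqref{eq:key} are familiar in perturbation analysis \citep{bonnans2000},
and \citet{loh2015} use the first-order inequality to control all constrained
stationary points at once. Linearizing the expected score is due to
\citet{huber1967}. The moment bound~\eqref{eq:moment} is a standard estimate for
empirical measures; see \citet{bobkov2019}. No result from these works is invoked
in the proofs.

\section{Concluding remarks}\label{sec:conclusion}

The local theory of the cumulative power criterion rests on two properties of the
estimated CDF: its pointwise mean absolute error is uniformly of order
$n^{-1/2}$, and one weighted integral of its error is asymptotically normal. The
rest of the argument holds sample by sample. Other sampling schemes, or other
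estimators of $F_0$, can thus be handled by checking these two properties, as we
do for ranks. Like the original theorems, the results concern a fixed $a>0$, a
correctly specified model and solutions near $\theta_0$.

\appendix
\section{Proofs of the asymptotic results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:consistency}}\label{proof:consistency}

Split the score in~\eqref{eq:ee} as $\nabla H_n=(1+a)(S_n-g)$, where
\[
S_n(\theta)=\int w_\theta\,(G_n-F_0)\dd\mu,\qquad
g(\theta)=\int w_\theta\,(F_\theta-F_0)\dd\mu .
\]

By~\eqref{eq:gradh},
$(1+a)w_\theta(x)=\nabla h(x,1;\theta)-\nabla h(x,0;\theta)$. Hence (A2) gives a
$\mu$-integrable function $M$ that dominates $\|w_\theta\|$ and
$\|\nabla w_\theta\|$ on the ball $\Theta^*$. With
$\Delta_n=\int M\,|G_n-F_0|\dd\mu$, it follows that
\begin{equation}\label{eq:S}
\|S_n(\theta)\|\le\Delta_n,\qquad
\|S_n(\theta)-S_n(\theta_0)\|\le\Delta_n\|\theta-\theta_0\|,
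\qquad\theta\in\Theta^*.
\end{equation}
The proportion $G_n(x)$ has mean $F_0(x)$ and variance at most $1/(4n)$, so
\begin{equation}\label{eq:moment}
E\Delta_n=\int M\,E|G_n-F_0|\dd\mu\le\frac1{2\sqrt n}\int M\dd\mu .
\end{equation}

The function $g$ is nonrandom and vanishes at $\theta_0$. Its integrand is
$-\nabla h\{x,F_0(x);\theta\}/(1+a)$, so it may be differentiated under the
integral. At $\theta_0$ the term containing $F_\theta-F_0$ drops out, and the
derivative is $\int w_{\theta_0}(\nabla F_{\theta_0})^\top\dd\mu=I_a$. Thus
\begin{equation}\label{eq:g}
g(\theta_0+t)=I_at+o(\|t\|)\qquad\text{as }t\to0.
\end{equation}
By (A3), there are $c,r>0$ such that
$Q=\{\theta_0+t:\|t\|\le r\}\subset\Theta^*$ and
$t^\top g(\theta_0+t)\ge c\|t\|^2$ for $\|t\|\le r$. For such $t$,
\eqref{eq:S} gives
$t^\top\nabla H_n(\theta_0+t)\le(1+a)\|t\|(\Delta_n-c\|t\|)$. Therefore, for
every sample and every $\theta\in Q$,
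\begin{equation}\label{eq:key}
(\theta-\theta_0)^\top\nabla H_n(\theta)\ge0
\quad\Longrightarrow\quad
\|\theta-\theta_0\|\le\Delta_n/c .
\end{equation}

Let $\hth$ maximize the continuous function $H_n$ over $Q$.\footnote{As usual, a
measurable choice exists \citep[cf.][Lemma~2]{jennrich1969}. The least first
coordinate $b$ of a maximizer is measurable, because $b\le s$ exactly when the
maximum of $H_n$ over $Q\cap\{\theta_1\le s\}$ equals its maximum over $Q$.
Replace $H_n(\theta)$ by $H_n(\theta)-|\theta_1-b|$ and repeat with the next
coordinate.}
Moving from $\hth$ toward $\theta_0$ cannot increase $H_n$, so $\hth$ satisfies
the hypothesis of~\eqref{eq:key}. Then~\eqref{eq:moment} gives
$E\|\hth-\theta_0\|\le\kappa/\sqrt n$ with $\kappa=(2c)^{-1}\int M\dd\mu$. By
Markov's inequality, $\hth$ is consistent and lies in the interior of $Q$ with
probability at least $1-\kappa/(r\sqrt n)$. On that event it is a local maximizer
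of $H_n$ and solves~\eqref{eq:ee}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:normality}}\label{proof:normality}

Put $t_n=\hth-\theta_0$. With probability tending to one, $\hth$ lies in $Q$ and
$\nabla H_n(\hth)=0$. On this event, \eqref{eq:key} gives
$\|t_n\|\le\Delta_n/c$. Moreover $g(\hth)=S_n(\hth)$, so~\eqref{eq:S} gives
$\|g(\hth)-S_n(\theta_0)\|\le\Delta_n^2/c$. Since $\Delta_n=O_P(n^{-1/2})$
by~\eqref{eq:moment}, the expansion~\eqref{eq:g} yields
\begin{equation}\label{eq:linear}
I_a\sqrt n\,t_n=\sqrt n\,S_n(\theta_0)+o_P(1).
\end{equation}
Now $S_n(\theta_0)$ is the average of the independent and identically distributed
vectors
\[
\int w_{\theta_0}(x)\{\ind(X_i\le x)-F_0(x)\}\dd\mu(x),\qquad i=1,\ldots,n,
\]
whose norms are at most $\int M\dd\mu$. By Fubini's theorem and the identity
$\ind(X_i\le x)\ind(X_i\le y)=\ind(X_i\le x\wedge y)$, they have mean zero and
covariance $B_a$. The central limit theorem gives
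\begin{equation}\label{eq:clt}
\sqrt n\,S_n(\theta_0)\law N_p(0,B_a),
\end{equation}
and multiplying~\eqref{eq:linear} by $I_a^{-1}$ completes the proof.
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:copula}}\label{proof:copula}

The distribution of $G_n$ entered the preceding proofs only
through~\eqref{eq:moment} and~\eqref{eq:clt}. It suffices to establish their
counterparts for $\widehat C_n$. Write
\[
\widehat\alpha_n=\sqrt n(\widehat C_n-C_0),\qquad
\alpha_n=\sqrt n(C_n^*-C_0),\qquad
\alpha_{nj}(u_j)=\frac1{\sqrt n}\sum_{i=1}^n\{\ind(U_{ij}\le u_j)-u_j\}.
\]
Fix $u\in(0,1)^m$ and let $k_j=\lfloor(n+1)u_j\rfloor$, so that $0\le k_j\le n$
and $|k_j-nu_j|\le1$.

We begin with the moment bound. The sets $\{i:R_{ij}\le k_j\}$ and
$\{i:U_{ij}\le u_j\}$ are nested, and their sizes are $k_j$ and
$nu_j+\sqrt n\,\alpha_{nj}(u_j)$. They therefore differ in at most
$1+\sqrt n\,|\alpha_{nj}(u_j)|$ indices. Taking intersections over $j$, we obtain
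\[
|\widehat\alpha_n(u)|\le|\alpha_n(u)|+\sum_{j=1}^m|\alpha_{nj}(u_j)|
+\frac m{\sqrt n}.
\]
Each random term on the right has second moment at most $1/4$, so
\begin{equation}\label{eq:L2}
\{E\,\widehat\alpha_n(u)^2\}^{1/2}\le\frac{m+1}2+m\le2m.
\end{equation}
This gives~\eqref{eq:moment} with $2m$ in place of $1/2$, and hence the analogue
of Theorem~\ref{thm:consistency}.

Next suppose that $C_0$ is differentiable at $u$. Regard $C_n^*$ as a CDF on
$\R^m$, and for $s\in\R^m$ set
\[
Z_n(s)=\sqrt n\,\{C_n^*(u+s/\sqrt n)-C_n^*(u)\},\qquad
\ell(s)=\sum_{j=1}^m\dot C_j(u)s_j .
\]
The mean of $Z_n(s)$ tends to $\ell(s)$. Its variance is at most the probability
that $\ind(U_1\le u+s/\sqrt n)\ne\ind(U_1\le u)$, which is at most
$\sum_j|s_j|/\sqrt n$. Thus $Z_n(s)\to\ell(s)$ in probability for each $s$. Since
$Z_n$ is nondecreasing in each coordinate, the supremum of $|Z_n-\ell|$ over a
cube exceeds its maximum over the vertices of a grid of mesh $\eta$ by at most
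$m\eta$. The convergence is therefore uniform on bounded sets, and
\begin{equation}\label{eq:local}
Z_n(T_n)=\ell(T_n)+o_P(1)\qquad\text{whenever }T_n=O_P(1).
\end{equation}

For large $n$ every $k_j$ is positive. Let $V_{nj}$ be the $k_j$th smallest of
$U_{1j},\ldots,U_{nj}$, so that $\widehat C_n(u)=C_n^*(V_n)$. This uniform order
statistic has mean $k_j/(n+1)$ and variance at most $1/(4n)$. Hence
$T_n=\sqrt n(V_n-u)=O_P(1)$. Applying~\eqref{eq:local}, and then its
one-dimensional version for the $j$th margin, gives
\[
\widehat\alpha_n(u)-\alpha_n(u)=\ell(T_n)+o_P(1),\qquad
\sqrt n\,(k_j/n-u_j)-\alpha_{nj}(u_j)=T_{nj}+o_P(1).
\]
The second relation says that $T_{nj}=-\alpha_{nj}(u_j)+o_P(1)$. Substituting it
into the first shows that
\[
\rho_n(u)=\widehat\alpha_n(u)-\frac1{\sqrt n}\sum_{i=1}^n\phi_i(u)
\]
tends to zero in probability. By Rademacher's theorem this holds for almost
every $u$.

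Finally, the variables $\phi_i(u)$ are independent, centered and bounded by
$m+1$. Together with~\eqref{eq:L2}, this bounds $E\rho_n(u)^2$ uniformly in $n$
and $u$. Uniform integrability gives $E|\rho_n(u)|\to0$ for almost every $u$, and
dominated convergence gives $E\int M|\rho_n|\dd u\to0$. Consequently,
\[
\sqrt n\,S_n(\theta_0)=\int w_{\theta_0}\widehat\alpha_n\dd u
=\frac1{\sqrt n}\sum_{i=1}^n\int w_{\theta_0}\phi_i\dd u+o_P(1).
\]
The summands are independent, identically distributed, bounded and centered. By
Fubini's theorem their covariance is~\eqref{eq:B} with the kernel $K^{rank}$. The
central limit theorem now gives the counterpart of~\eqref{eq:clt}.
\hfill$\square$

\end{document}
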